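# A Sharp Gain Condition for High-Gain DNN-Based Adaptive RISE Control of Dual-Arm Unmanned Aerial Manipulator Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arms of an aerial manipulator exert unmeasured, time-varying forces on the multirotor. Wang *et al.* reject these forces by RISE (robust integral of the sign of the error) feedback with a DNN (deep neural network) feedforward term. They obtain asymptotic tracking when the linear gain $k_s$ is large and the signum gain satisfies $\beta>\zeta+L/k_2$, where $\zeta$ and $L$ bound a residual signal and its rate and $k_2$ is a filter gain. This paper finds the sharp condition for the same controller. For large linear gains that are comparable across the axes, and globally Lipschitz friction, tracking is global and exponential above a threshold $\zeta+3mL/(8k_s)+O(k_s^{-2})$, where $m$ is the mass. Without friction, the threshold solves an explicit algebraic equation and is exact. The error still converges at the threshold, while below it a periodic disturbance sustains a periodic error, even in hover. For general smooth friction, the convergence result holds semi-globally.

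## I. Introduction

A multirotor with two arms can grasp and carry objects, but each arm motion shifts its center of mass. The resulting forces depend on accelerations that are not measured. RISE feedback suits this problem because it rejects smooth disturbances with a continuous input.

Xian *et al.* [2] introduce this feedback and prove semi-global asymptotic tracking. Patre *et al.* [3] add a neural network feedforward term, and Patil *et al.* [4] derive real-time update laws for all layers of a DNN. Wang *et al.* [1] combine RISE feedback with DNN adaptation for a dual-arm aerial manipulator. Their main theorem gives asymptotic tracking if the linear gain is large enough and

$$\beta>\zeta+L/k_2. \tag{1}$$

Stronger convergence results are available for other RISE designs. Patil *et al.* [5] prove exponential convergence by means of a state-dependent P-function. This approach is extended to saturated inputs in [6] and to output feedback in [7]. Gkesoulis *et al.* [8] combine RISE feedback with prescribed performance. These works give sufficient gain conditions, and a condition of the form (1) is still used in [7], [8]. They do not determine how much gain is necessary. An exact criterion is known for the super-twisting algorithm [9], whose non-Lipschitz term is absent from RISE feedback.

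The difficulty is that the error oscillates faster as it becomes smaller, and a disturbance can feed this oscillation. We therefore compare the speeds at successive switching times, a classical device for relay systems [10], [11]. The contributions are as follows.

1. For the controller of [1], condition (1) is replaced by a weaker condition, under which convergence is global. It is exponential when the condition holds strictly. This requires large, comparable linear gains and globally Lipschitz friction. The filter gains and adaptation gains are arbitrary.
2. Without friction and at constant reference velocity, the new condition is also necessary. Thus it cannot be weakened in terms of $\zeta$ and $L$.

Section II gives the model, and Section III recalls the controller. Section IV states and proves the main theorem. Section V compares the gain conditions, and Section VI concludes.

## II. Modeling

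After compensation of gravity and the measurable coupling force, the translational model of [1] is

$$m\ddot{\boldsymbol p}+\boldsymbol F_f(\dot{\boldsymbol p})+\boldsymbol F=\boldsymbol U. \tag{2}$$

Here $\boldsymbol p\in\mathbb R^3$ is the position, $\boldsymbol F_f$ is the friction, and $\boldsymbol F$ collects the remaining arm forces and disturbances. As in [1], the force $\boldsymbol U$ is the control input.

**Assumption 1.** The signals $\boldsymbol F,\dot{\boldsymbol F},\ddot{\boldsymbol F}$ are bounded. The reference $\boldsymbol p_d$ is $C^3$, with bounded derivatives of orders one to three.

**Assumption 2.** The map $\boldsymbol F_f$ is $C^2$, and its Jacobian has norm at most $\ell$ everywhere.

The global bound in Assumption 2 is removed in Corollary 1.

## III. DNN-Based Adaptive RISE Feedback Control

### A. Filtered tracking errors

For $k_1,k_2>0$, let

$$\boldsymbol e_1=\boldsymbol p-\boldsymbol p_d,\qquad \boldsymbol e_2=\dot{\boldsymbol e}_1+k_1\boldsymbol e_1,\qquad \boldsymbol r=\dot{\boldsymbol e}_2+k_2\boldsymbol e_2,$$

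and put $\boldsymbol z=[\boldsymbol e_1^\top,\boldsymbol e_2^\top,\boldsymbol r^\top]^\top$.

### B. DNN and controller

With $\boldsymbol x_d=[\dot{\boldsymbol p}_d^\top,1]^\top$, the network and update law of [1] are

$$\hat{\boldsymbol f}_d=\hat V_k^\top\boldsymbol\phi_k\big(\cdots\hat V_1^\top\boldsymbol\phi_1(\hat V_0^\top\boldsymbol x_d)\big),$$

$$\dot{\hat V}_j=\operatorname{proj}\big(-\Gamma_j\hat{\boldsymbol\phi}_j'\hat V_{j-1}^\top\cdots\hat{\boldsymbol\phi}_1'\hat V_0^\top\dot{\boldsymbol x}_d\,\boldsymbol e_2^\top\hat V_k^\top\hat{\boldsymbol\phi}_k'\cdots\hat V_{j+1}^\top\hat{\boldsymbol\phi}_{j+1}'\big).$$

The activations are $C^2$. The continuous projection keeps the weights in a fixed compact set, in which they are initialized, and satisfies $\|\operatorname{proj}(Y)\|\le C\|Y\|$. Hence $\|\dot{\hat V}_j\|\le C\|\boldsymbol e_2\|$. The control law is

$$\boldsymbol U=\boldsymbol\mu+\hat{\boldsymbol f}_d+m\ddot{\boldsymbol p}_d,\qquad \dot{\boldsymbol\mu}=-(K_s+I)\boldsymbol r-B_1\operatorname{sgn}\boldsymbol e_2,\qquad \boldsymbol\mu(0)=0, \tag{3}$$

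with positive gains $K_s=\operatorname{diag}(k_{si})$ and $B_1=\operatorname{diag}(\beta_i)$. Solutions are understood in the sense of Filippov, and differential relations hold almost everywhere.

### C. Closed-loop error system

Put

$$a_i=\frac{k_{si}+1}{m}-k_1,\qquad \underline a=\min_i a_i .$$

Differentiating (2) and using $\dddot{\boldsymbol e}_1=\ddot{\boldsymbol e}_2-k_1\dot{\boldsymbol e}_2+k_1^2\boldsymbol e_2-k_1^3\boldsymbol e_1$ gives

$$\ddot e_{2i}+a_i\dot e_{2i}+a_ik_2e_{2i}=\frac{N_i-\beta_i\operatorname{sgn}e_{2i}}{m}+D_i, \tag{4}$$

where

$$\boldsymbol N=\frac{\partial\hat{\boldsymbol f}_d}{\partial\boldsymbol x_d}\dot{\boldsymbol x}_d-\frac{d}{dt}\boldsymbol F_f(\dot{\boldsymbol p}_d)-\dot{\boldsymbol F},$$

$$\boldsymbol D=k_1^3\boldsymbol e_1-k_1(k_1+k_2)\boldsymbol e_2+\frac1m\sum_j\frac{\partial\hat{\boldsymbol f}_d}{\partial\hat V_j}[\dot{\hat V}_j]-\frac1m\frac d{dt}\big[\boldsymbol F_f(\dot{\boldsymbol p})-\boldsymbol F_f(\dot{\boldsymbol p}_d)\big].$$

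By the assumptions, there are positive constants $\zeta,L,L_e$, independent of $K_s$ and $B_1$, such that

$$|N_i|\le\zeta,\qquad |\dot N_i|\le L+L_e\|\boldsymbol e_2\|. \tag{5}$$

The signal $\boldsymbol N$ is the one used in [1]. In the notation there, one may take $\zeta=\zeta_1+\zeta_2$, $L=\zeta_3+\zeta_4$ and $L_e=\zeta_5$.

The Jacobian $\boldsymbol F_f'$ is bounded and $C^1$, and $\dot{\boldsymbol p}_d$ is bounded. Thus $\|\boldsymbol F_f'(\dot{\boldsymbol p})-\boldsymbol F_f'(\dot{\boldsymbol p}_d)\|\le C\|\dot{\boldsymbol e}_1\|$, and

$$\|\boldsymbol D\|\le\frac\ell m\|\dot{\boldsymbol e}_2\|+C(\|\boldsymbol e_1\|+\|\boldsymbol e_2\|). \tag{6}$$

In the convergence proofs, $c$ and $C$ denote positive constants independent of $K_s$, $B_1$ and the solution.

## IV. Stability Analysis

Define

$$g(\alpha)=\frac{2(1-\alpha)(1+\alpha)^2}{2+2\alpha-\alpha^2}=1-\frac{\alpha^2(1+2\alpha)}{2+2\alpha-\alpha^2},\qquad 0\le\alpha\le1 .$$

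This function decreases strictly from $1$ to $0$, and

$$1-\alpha\le g(\alpha)\le\tfrac83(1-\alpha),\qquad \lim_{\alpha\to1}\frac{g(\alpha)}{1-\alpha}=\frac83 . \tag{7}$$

**Theorem 1.** There is an absolute constant $C_*$ with the following property. Consider the closed loop (2), (3) under Assumptions 1 and 2, with the bounds (5), and the gain condition

$$\beta_i>\zeta,\qquad \Big(a_i-\frac{C_*\ell}{m}\Big)\,\beta_i\,g\Big(\frac\zeta{\beta_i}\Big)\ge L,\qquad i=1,2,3. \tag{8}$$

**(a) Sufficiency.** For every $R_0\ge1$ there is $k_0$, independent of $B_1$, of the initial state and of $\boldsymbol F$ subject to (5), such that the following holds. If $k_{s\min}\ge k_0$, $k_{s\max}\le R_0k_{s\min}$ and (8) holds, then $\boldsymbol z\to0$ along every solution. If (8) holds strictly, then $\|\boldsymbol z(t)\|=O(e^{-\omega t})$, with a rate $\omega>0$ independent of the initial state and of $\boldsymbol F$.

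**(b) Necessity.** Let $\boldsymbol F_f=0$, $\ell=0$, $\ddot{\boldsymbol p}_d=0$ and $\underline a>0$. If (8) fails, there are periodic $C^2$ disturbances $\boldsymbol F$ satisfying (5) for which the closed loop has a nonzero periodic error $\boldsymbol z$. Its amplitude can be taken arbitrarily small.

The proof first establishes an ultimate bound. It then gives a sharp estimate for one axis and couples the axes by a small-gain argument of the kind used in [12].

### A. An ultimate bound

We use the P-function of [5], with the disturbance clipped. Consider

$$\ddot e+a\dot e+be=n-\beta\operatorname{sgn}e+D,\qquad |n|\le\beta,\qquad |\dot n|\le\Lambda+\xi(t),$$

with $b,\xi\ge0$. Let $0<\kappa\le a/2$ and $\rho=2\Lambda/\kappa\le\beta$. Let $\tilde n$ be $n$ clipped to $[-\beta+\rho,\beta-\rho]$, and define

$$H=\tfrac12(\dot e+\kappa e)^2+\tfrac12\big(\kappa(a-\kappa)+b\big)e^2+\beta|e|-\tilde ne .$$

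Then

$$\dot H=-(a-\kappa)\dot e^2-\kappa be^2-\kappa(\beta|e|-ne)-\dot{\tilde n}e+(n-\tilde n)\dot e+(\dot e+\kappa e)D .$$

Where the clipping is active, $\dot{\tilde n}=0$. Elsewhere, $\Lambda|e|\le\frac\kappa2(\beta|e|-ne)$. Hence

$$\dot H\le-\tfrac a2\dot e^2-\kappa be^2-\tfrac\kappa2(\beta|e|-ne)+|n-\tilde n||\dot e|+(\dot e+\kappa e)D+\xi|e|. \tag{9}$$

**Lemma 1.** If $\underline a$ is large enough and all $\beta_i>\zeta$, then $\boldsymbol z$ is bounded and

$$\limsup_{t\to\infty}(\|\boldsymbol e_1\|+\|\boldsymbol e_2\|)\le C\underline a^{-5/2},\qquad \limsup_{t\to\infty}|\dot e_{2i}|\le Ca_i^{1/2}\underline a^{-2}.$$

If moreover all $\beta_i\ge\zeta+4L/\underline a$, then $\boldsymbol z\to0$ exponentially.

*Proof.* Apply (9) to each axis of (4), with $\kappa=\underline a/2$ and $\Lambda=L/m$. Then $m|n-\tilde n|\le\rho_0$, where

$$\rho_0=\max_i(\zeta+4L/\underline a-\beta_i)_+\le4L/\underline a .$$

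Put

$$E=\sum_i\frac{H_i}{a_i}+\frac{\kappa k_1k_2}2\|\boldsymbol e_1\|^2,$$

$$Y=\|\dot{\boldsymbol e}_2\|^2+\kappa\|\boldsymbol e_2\|^2+\kappa\|\boldsymbol e_1\|^2,\qquad Y_0=\sum_i\frac{\beta_i|e_{2i}|-N_ie_{2i}}{a_i}.$$

The last term of $E$ has derivative at most $\frac12\kappa k_2(\|\boldsymbol e_2\|^2-k_1^2\|\boldsymbol e_1\|^2)$. By (6), the terms containing $D$ and $\xi$ contribute at most $C\kappa^{-1/2}Y$. For large $\kappa$, Young's inequality therefore gives

$$\dot E\le-c(Y+Y_0)+C\rho_0^2/\underline a^2 .$$

Also $E\le C(Y+Y_0+\rho_0^2/\underline a^2)$, so

$$\dot E\le-cE+C\rho_0^2/\underline a^2. \tag{10}$$

Thus $\limsup E\le C\underline a^{-4}$, and $E$ decays exponentially if $\rho_0=0$. The claims follow from

$$E\ge\sum_i\frac{(\dot e_{2i}+\kappa e_{2i})^2}{2a_i}+\frac\kappa4\|\boldsymbol e_2\|^2+\frac{\kappa k_1k_2}2\|\boldsymbol e_1\|^2. \tag{11}$$

∎

### B. An inequality between two switching times

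For $A,B>0$ and a positive function $f$ on $[-A,B]$, define

$$I_-[f]=\int_0^1w_-(s)f(-As)\,ds,\qquad w_-(s)=\frac{2A(1-e^{-As})}{(1-e^{-A})^2},$$

$$I_+[f]=\int_0^1w_+(s)f(Bs)\,ds,\qquad w_+(s)=\frac{2B(e^{Bs}-1)}{(e^B-1)^2}.$$

The quotient $I_+/I_-$ will be the squared ratio of two successive switching speeds. Write $M_\pm=I_\pm[1]$. Convexity of the exponential gives

$$w_-(s)\ge2b_-s,\qquad w_+(s)\le2b_+s, \tag{12}$$

where

$$b_-=\frac A{1-e^{-A}}\ge1+\frac A2,\qquad b_+=\frac B{e^B-1}\le\Big(1+\frac B2\Big)^{-1}.$$

For $0\le h\le1$, let

$$J(h)=\int_0^1|1-s^2-h|\,ds=h-\tfrac23+\tfrac43(1-h)^{3/2}.$$

This function is convex and 1-Lipschitz, with $J(3/4)=1/4$ and $J(1)=1/3$.

**Lemma 2.** Given $T_0,P\ge1$, there are $c>0$ and a neighborhood of $(3/4,8/3)$ such that the following holds for all $(h,\lambda)$ in that neighborhood. If $T=A+B\le T_0$ and $f:[-A,B]\to[1,P]$ is $\lambda$-Lipschitz with minimum $\underline f$, then

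$$\log\frac{I_+[f]}{I_-[f]}-h\log\frac{f(B)}{f(-A)}\le T\Big[\lambda J(h)-\frac23-c(\underline f-1+T)\Big]. \tag{13}$$

*Proof.* Constants in this proof depend only on $T_0$ and $P$. Put $\sigma=\frac23-\lambda J(h)$, which vanishes at $(3/4,8/3)$. With $t_-=-A$ and $t_+=B$, put

$$G_\pm=f(0)^{1-h}f(t_\pm)^h,\qquad Q_\pm=\int_0^12sf(t_\pm s)\,ds .$$

For every $\tilde h\in[0,1]$, integration by parts gives

$$\big|Q_\pm-(1-\tilde h)f(0)-\tilde hf(t_\pm)\big|=\Big|t_\pm\int_0^1f'(t_\pm s)(1-s^2-\tilde h)\,ds\Big|\le\lambda|t_\pm|J(\tilde h). \tag{14}$$

*Left half.* By (14) and the arithmetic–geometric mean inequality, $Q_-\ge G_--\lambda AJ(h)$. By (12), $I_-\ge Q_-+(M_--1)\underline f$. With $u=1-e^{-A}$, we have $M_-=2(A-u)/u^2$ and $A=\sum_{j\ge1}u^j/j$. Hence

$$M_--1-\tfrac23A=\sum_{j\ge2}\Big(\frac2{j+2}-\frac2{3j}\Big)u^j\ge\frac{u^2}6 .$$

It follows that

$$I_--G_-\ge\sigma A+cA(\underline f-1+A). \tag{15}$$

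*Right half.* Choose $\tilde h$ with $G_+=(1-\tilde h)f(0)+\tilde hf(B)$, taking $\tilde h=h$ if $f(0)=f(B)$. We claim that

$$\lambda J(\tilde h)\le\lambda J(h)+\tfrac25(G_+-1). \tag{16}$$

Let $1+u>1$ be the ratio of the larger of $f(0),f(B)$ to the smaller. Let $k$ and $\tilde k$ be the weights of the larger value in the geometric and arithmetic representations of $G_+$. Then $(1+u)^k=1+\tilde ku\le G_+$. Jensen's and Bernoulli's inequalities give

$$1\ge\frac{\tilde k}k=\int_0^1(1+us)^{k-1}ds\ge(1+u/2)^{k-1}\ge\frac1{1+(1-k)u/2}.$$

Thus $0\le k-\tilde k\le\frac{1-k}2(G_+-1)$.

If $f(B)>f(0)$, then $k=h$, and $J(\tilde h)-J(h)\le\frac{1-h}2(G_+-1)$. If $f(B)<f(0)$, then $k=1-h$ and $\tilde h\ge h$, so convexity gives

$$J(\tilde h)-J(h)\le\frac{J(1)-J(h)}{1-h}\cdot\frac h2\,(G_+-1).$$

Both coefficients equal $1/8$ at $h=3/4$. Since $\frac83\cdot\frac18<\frac25$, (16) holds in a neighborhood of $(3/4,8/3)$.

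By (12), $I_+\le M_++b_+(Q_+-1)$. Together with (14) and (16), this gives

$$G_+-I_+\ge\sigma b_+B+\big(1-b_+-\tfrac25b_+B\big)(G_+-1)+\big(1-M_+-\tfrac23b_+B\big).$$

The coefficient of $G_+-1$ is at least $b_+B/10$. Since $M_+=2(e^B-1-B)/(e^B-1)^2$, the last term equals

$$\frac1{(e^B-1)^2}\sum_{j\ge4}\Big(2^j-4-\frac23j(j-1)\Big)\frac{B^j}{j!}\ge\frac{b_+^2B^2}6 .$$

Therefore

$$G_+-I_+\ge\sigma b_+B+cB(\underline f-1+B). \tag{17}$$

*Conclusion.* The numbers $I_\pm,G_\pm,b_+$ lie between positive constants and equal $1+O(\underline f-1+T)$. Apply the mean value theorem to the logarithm, and use (15), (17) and $A^2+B^2\ge T^2/2$. This yields

$$\log\frac{I_-}{G_-}+\log\frac{G_+}{I_+}\ge\sigma T+(c-C|\sigma|)\,T(\underline f-1+T).$$

For small $|\sigma|$, this is (13). ∎

### C. The estimate for one axis

In this subsection, primes denote derivatives with respect to a normalized time $\tau$.

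**Lemma 3.** There are absolute constants $\varepsilon_0,c_*,C_1>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\eta\le\varepsilon_0$ and $\alpha=1-\varepsilon$. Suppose that, on $[0,\infty)$,

$$x''+x'=n-\operatorname{sgn}x+\Delta, \tag{18}$$

$$|n|\le\alpha,\qquad |n'|\le(1-\eta)g(\alpha)+d,\qquad |\Delta|\le d,$$

where $d$ is continuous and eventually at most $\varepsilon/4$. Then $X=\eta|x'|+|x|$ satisfies

$$\limsup_{\tau\to\infty}X\le C_1\limsup_{\tau\to\infty}d. \tag{19}$$

For each $0\le\omega\le c_*\eta$ there is also a finite $K$, depending on the solution, such that

$$e^{\omega\tau}X(\tau)\le K+C_1\sup_{s\le\tau}e^{\omega s}d(s)\qquad(\tau\ge0). \tag{20}$$

*Proof.* All constants are absolute, and $\asymp$ denotes equality up to constant factors. We choose $R$ and $T_0$ first, then $P$, then $\delta$, and finally $\varepsilon_0$.

*Step 1: Bounds for late times.* Eventually $|n'|\le3\varepsilon$, by (7). Apply (9) with $a=\beta=1$, $b=\xi=0$, $\kappa=1/2$ and $\rho=12\varepsilon$. Since $|x|-nx\ge\varepsilon|x|$,

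$$H'\le-\tfrac18Y+169\varepsilon^2,\qquad Y=x'^2+|x|-nx .$$

Moreover $c(x^2+x'^2)\le H\le C(Y+Y^2/\varepsilon^2)$. Thus $H'\le-\varepsilon^2$ whenever $H$ exceeds a fixed multiple of $\varepsilon^2$. Eventually, therefore, $|x|,|x'|\le R\varepsilon$ for an absolute $R\ge1$. We consider only such times.

While $x\ne0$, the quantity $(x'+x)\operatorname{sgn}x$ decreases at rate at least $\varepsilon/2$. Hence $x$ has arbitrarily late zeros. Call an interval between consecutive zeros an *excursion*. Its length $T$ is at most $T_0=4R$.

*Step 2: The switching speeds.* Let $v_0,v_1$ be the values of $|x'|$ at the start and end of an excursion. By the symmetry $(x,n,\Delta)\mapsto-(x,n,\Delta)$, assume $x>0$. Put $\varphi=1-n$ and $\hat\varphi=\varphi-\Delta>0$, so that $x''+x'=-\hat\varphi$.

Shift time so that the excursion is $[-A,B]$ and $\int_{-A}^B\hat\varphi\,(e^\tau-1)\,d\tau=0$. Then $A,B>0$. Integrating the equation against $1$ and against $e^\tau$ gives

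$$v_0+v_1=\int_{-A}^B\hat\varphi\,d\tau=e^{-A}v_0+e^Bv_1 .$$

Thus $(e^B-1)v_1=(1-e^{-A})v_0$, and both speeds are positive. The choice of origin also says that $(e^B-1)^2I_+[\hat\varphi]=(1-e^{-A})^2I_-[\hat\varphi]$. Hence

$$v_1^2/v_0^2=I_+[\hat\varphi]/I_-[\hat\varphi].$$

Since $\max\varphi/\min\varphi\le1+3T_0$, we have $v_0\asymp v_1\asymp\varphi T$ throughout the excursion. If $\bar d$ is the maximum of $d$ on the excursion, then

$$\log\frac{v_1^2}{v_0^2}=\log\frac{I_+[\varphi]}{I_-[\varphi]}+O\Big(\frac{\bar d\,T}{v_0}\Big). \tag{21}$$

Also $x'+x$ decreases from $v_0$ to $-v_1$. Therefore, on the excursion,

$$|x'|\le Cv_0,\qquad |x|\le v_0T\le Cv_0^2/\varepsilon. \tag{22}$$

*Step 3: A Lyapunov function on the zeros.* Put $q=1+\alpha$, $h=1-q^{-2}$ and $g=g(\alpha)$. Substituting $J(h)=\frac13-q^{-2}+\frac43q^{-3}$ and $\varepsilon=2-q$ gives

$$\frac q\varepsilon J(h)+\frac{2\varepsilon}{3q}+h=\frac{2(4q-q^2-1)}{3\varepsilon q^2}=\frac4{3g}. \tag{23}$$

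This identity holds for every $\alpha\in(0,1)$. It shows that a single number $\gamma$ satisfies both

$$\frac g\varepsilon J(h)-\frac23+\gamma\varepsilon=0,\qquad \frac{2g}{3q}+\frac{hg}\varepsilon-\frac23-\gamma q=0. \tag{24}$$

As $\varepsilon\to0$, we have $(h,g/\varepsilon,\gamma)\to(3/4,8/3,2/3)$.

Let $\chi(n)=\operatorname{sgn}n$ if $1-|n|\le P\varepsilon$, and $\chi(n)=0$ otherwise. At a zero of $x$ with $x'\ne0$, define

$$\Sigma=\log x'^2-h\log\min\Big\{\frac{1-|n|}\varepsilon,P\Big\}-\chi(n)\,x'\Big(\gamma+\eta+\frac{|x'|}\varepsilon\Big). \tag{25}$$

This function respects the symmetry used in Step 2. Write $\Sigma_0,\Sigma_1$ for its values at the ends of an excursion, and put $\theta=\eta+v_0/\varepsilon\le1+R$. We claim that

$$\bar d\le\delta\theta v_0\quad\Longrightarrow\quad\Sigma_1-\Sigma_0\le-c\theta T. \tag{26}$$

Under the hypothesis of (26), the error term in (21) is $O(\delta\theta T)$, and

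$$|n'|\le\Lambda:=(1-\eta)g+\delta R\theta\varepsilon .$$

For small $\delta$ and $\varepsilon_0$, the pair $(h,\Lambda/\varepsilon)$ lies in the neighborhood of Lemma 2. On a positive excursion, the last term of (25) changes by

$$\chi(n(-A))\,\Xi(v_0)+\chi(n(B))\,\Xi(v_1),\qquad \Xi(v)=v(\gamma+\eta+v/\varepsilon). \tag{27}$$

There are three cases.

*Case 1: Each of $1-n$ and $1+n$ exceeds $P\varepsilon$ somewhere on the excursion.* Both are then at least $(P-3T_0)\varepsilon$ throughout. Their logarithms change at rate at most $3/(P-3T_0)$. By (12), $M_+/M_-\le(1+T/2)^{-1}$. The first two terms of (25) therefore change by at most

$$-\log(1+T/2)+\frac{6T}{P-3T_0}+O(\delta\theta T).$$

Fix $P>3T_0$ so large that the first two summands total at most $-cT$ for $T\le T_0$.

The expression (27) can be positive only if $\varphi\le P\varepsilon$ at an endpoint. In that event $v_0,v_1=O(\varepsilon T)$, so (27) is at most $C\varepsilon T$. This proves (26) in Case 1.

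*Case 2: $1-n\le P\varepsilon$ throughout.* Here $\chi=1$ and $\theta\asymp\eta+T$. Put $f=\varphi/\varepsilon$. The expression (27) equals

$$(\gamma+O(\theta))\int\hat\varphi\,d\tau=T\big[\gamma\varepsilon+O(\varepsilon)(\underline f-1+\theta)\big].$$

Lemma 2 with $\lambda=\Lambda/\varepsilon$, and the first identity in (24), give

$$\frac{\Sigma_1-\Sigma_0}T\le-\eta\frac g\varepsilon J(h)-c(\underline f-1+T)+C\delta\theta+C\varepsilon(\underline f-1+\theta).$$

Since $gJ(h)/\varepsilon\to2/3$, this proves (26) for small $\delta$ and $\varepsilon_0$.

*Case 3: $1+n\le P\varepsilon$ throughout.* Here $\chi=-1$ and $T\asymp v_0\le\varepsilon\theta$. Put $u=1+n(0)\in[\varepsilon,P\varepsilon]$. We have

$$w_\pm(s)=2s+O(T),\qquad M_-=1+\tfrac23A+O(T^2),\qquad M_+=1-\tfrac23B+O(T^2).$$

Using $|\varphi(\tau)-\varphi(0)|\le\Lambda|\tau|$, we obtain

$$\log\frac{I_+[\varphi]}{I_-[\varphi]}\le T\Big[-\frac23+\frac{2\Lambda}{3(2-u)}\Big]+O(T^2).$$

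The second term of (25) changes by at most $h\Lambda T/u+O(T^2)$. The expression (27) is at most $-\gamma\int\hat\varphi\,d\tau-\theta v_0$. Therefore

$$\frac{\Sigma_1-\Sigma_0}T\le\Big[\frac{2\Lambda}{3(2-u)}+\frac{h\Lambda}u-\frac23-\gamma(2-u)\Big]+C(\delta+\varepsilon)\theta-c\theta .$$

The bracket decreases in $u\in[\varepsilon,P\varepsilon]$, because its derivative is at most $C-c/\varepsilon$. At $u=\varepsilon$ it is at most $C\delta\theta$, by the second identity in (24). This completes the proof of (26).

*Step 4: Iteration.* At the zeros of $x$, put $S=e^{\Sigma/2}\asymp|x'|$ and $W=\eta S+S^2/\varepsilon$, with $S=W=0$ when $x'=0$. On an excursion, $W_0\asymp W_1\asymp\theta v_0$, and $X\le CW_0$ by (22).

Call an excursion *exceptional* if $\bar d>\delta\theta v_0$. For such an excursion, $W_1\le C\bar d$. For every other excursion, (26) gives $W_1\le e^{-c\theta T}W_0$. Since $\theta\ge\eta$ and $\theta/W_0\asymp1/v_0\ge c$, it follows that

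$$W_1\le e^{-c_*\eta T}W_0,\qquad W_1^{-1}\ge W_0^{-1}+cT. \tag{28}$$

Fix a late zero $\tau_0$, and let $\tau>\tau_0$ be a zero with $W(\tau)>0$. Follow consecutive excursions backward from $\tau$. After finitely many steps we reach either $\tau_0$ or an exceptional excursion. Otherwise the zeros would accumulate at a point where $x'=0$, so $W$ would tend to zero along the backward sequence, contrary to (28).

If we reach $\tau_0$, then

$$W(\tau)\le\min\Big\{W(\tau_0)e^{-c_*\eta(\tau-\tau_0)},\ \frac C{\tau-\tau_0}\Big\}.$$

If we reach an exceptional excursion, then

$$W(\tau)\le C\sup_{\tau_0\le s\le\tau}e^{-c_*\eta(\tau-s)}d(s).$$

Excursions have length at most $T_0$, so these estimates give (20). Letting first $\tau\to\infty$ and then $\tau_0\to\infty$ gives (19). ∎

### D. Proof of Theorem 1(a)

Set $C_*=4\sqrt3\,C_1$. Choose $\nu\in[C_*\ell/m,\ C_*\ell/m+1]$ such that $(a_i-\nu)\beta_ig(\zeta/\beta_i)\ge L$ for all $i$. If (8) is strict, choose $\nu>0$. Define $\alpha_i\in[\zeta/\beta_i,1)$ by

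$$(a_i-\nu)\beta_ig(\alpha_i)=L,$$

and put $\varepsilon_i=1-\alpha_i$ and $\eta_i=\nu/a_i$. By (7),

$$\frac{3L}{8a_i\beta_i}\le\varepsilon_i\le\frac L{(a_i-\nu)\zeta}. \tag{29}$$

Thus $\varepsilon_i,\eta_i\le\varepsilon_0$ when $k_0$ is large. Below, $C$ may depend on $R_0$.

On axis $i$, substitute

$$\tau=a_it,\qquad x=\frac{ma_i^2}{\beta_i}e_{2i},\qquad n=\frac{N_i}{\beta_i},\qquad \Delta=\frac m{\beta_i}(D_i-a_ik_2e_{2i}).$$

Then (4) becomes (18). By (5) and (6), we may take $d=m\,d_0/\beta_i$, where

$$d_0=\frac\ell m\|\dot{\boldsymbol e}_2\|+C\underline a(\|\boldsymbol e_1\|+\|\boldsymbol e_2\|).$$

Lemma 1 gives $\limsup d_0\le C\underline a^{-3/2}$. For large $k_0$, (29) then shows that eventually $d\le\varepsilon_i/4$. Hence Lemma 3 applies on every axis.

Put $Z=\max_i\big(\nu|\dot e_{2i}|+a_i^2|e_{2i}|\big)$. The $i$th expression in this maximum equals $\beta_iX/m$. The choice of $C_*$ gives

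$$C_1d_0\le\tfrac14Z+C\underline a(\|\boldsymbol e_1\|+\|\boldsymbol e_2\|),\qquad \|\boldsymbol e_2\|\le\sqrt3\,Z/\underline a^2 .$$

Also $\limsup\|\boldsymbol e_1\|\le k_1^{-1}\limsup\|\boldsymbol e_2\|$. Thus (19) yields

$$\limsup Z\le\big(\tfrac14+C/\underline a\big)\limsup Z .$$

The left side is finite by Lemma 1, so $Z\to0$ for large $k_0$. Hence $\boldsymbol e_1,\boldsymbol e_2\to0$. By (4), $\ddot{\boldsymbol e}_2$ is bounded, and Barbalat's lemma gives $\dot{\boldsymbol e}_2\to0$.

Now let $\nu>0$. Put $\omega=\min\{c_*\nu,k_1/2\}$ and $\bar Z(t)=\sup_{s\le t}e^{\omega s}Z(s)$. The equation $\dot{\boldsymbol e}_1=-k_1\boldsymbol e_1+\boldsymbol e_2$ gives

$$e^{\omega t}\|\boldsymbol e_1(t)\|\le\|\boldsymbol e_1(0)\|+C\bar Z(t)/\underline a^2 .$$

Applying (20) with rate $\omega/a_i$ gives $\bar Z\le K'+(\frac14+C/\underline a)\bar Z$ for a finite constant $K'$. Hence $\bar Z$ is bounded, and $\|\boldsymbol z(t)\|=O(e^{-\omega t})$. ∎

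### E. Proof of Theorem 1(b)

Here $\dot{\boldsymbol x}_d=0$, so the weights are constant, $\boldsymbol N=-\dot{\boldsymbol F}$, and the axes decouple. Take an axis on which (8) fails. On the other axes, take zero error and $F_j=\hat f_{dj}$. Since $g$ is continuous and $g(1)=0$, we can choose $\alpha$ and $\Lambda$ with

$$0<\alpha<\min\{1,\zeta/\beta_i\},\qquad g(\alpha)<\Lambda<\frac L{a_i\beta_i}.$$

Define $\varepsilon,q,h$ from $\alpha$ as before. We first construct a periodic solution of (18) with $\Delta=0$. Along that equation,

$$\mathcal H=\tfrac12(x'+x)^2+|x|-nx\qquad\text{satisfies}\qquad \mathcal H'=-(|x|-nx)-n'x. \tag{30}$$

*A cycle that gains speed.* Let $y''=\alpha-\operatorname{sgn}y$, with $y(0)=0$ and $y'(0)=1$. One period consists of two parabolic arcs. The positive arc has length $2/\varepsilon$ and height $1/(2\varepsilon)$. The negative arc has length $2/q$ and depth $1/(2q)$.

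The period is $\Theta=4/(\varepsilon q)$, and $y$ exceeds $y_*=h/(2\varepsilon)$ for exactly half of it. Direct integration and (23) give

$$\int_0^\Theta(|y|-\alpha y)=\frac\Theta3,$$

$$\int_0^\Theta|y-y_*|=\frac{J(h)}{\varepsilon^2}+\frac2q\Big(\frac1{3q}+\frac h{2\varepsilon}\Big)=\frac\Theta{3g(\alpha)}.$$

The function $-\Lambda\operatorname{sgn}(y-y_*)$ has mean zero. Approximate it in $L^1$ by a smooth function $w$ with compact support in $(0,\Theta)$, mean zero and $|w|\le\Lambda$. Since $\Lambda>g(\alpha)$, we can arrange that $-\int wy>\Theta/3$.

Start from $(x,x',n)=(0,v,\alpha)$ and apply $n'(\tau)=\vartheta w(\tau/v)$, where $0\le\vartheta\le1$. As $v\to0$, the function $s\mapsto v^{-2}x(vs)$ converges to $y$ in $C^1$ on bounded intervals, uniformly in $\vartheta$, because the crossings are transversal. The next upward crossing therefore occurs at time $v(\Theta+o(1))$, when $n$ has already returned to $\alpha$.

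The speed $\Pi_\vartheta(v)$ at this crossing is continuous in $(\vartheta,v)$. By (30),

$$\tfrac12\big(\Pi_\vartheta(v)^2-v^2\big)=v^3\Big[-\frac\Theta3-\vartheta\int wy+o(1)\Big].$$

Thus $0<\Pi_0(v)<v<\Pi_1(v)$ on some interval $(0,\bar v]$.

Any speed in this interval can be steered to any target $v$ in it by finitely many cycles. First apply $\Pi_0$ until the speed is below $v$. Then apply $\Pi_1$ as long as the result stays below $v$. Both stages terminate because neither map has a fixed point. The intermediate value theorem in $\vartheta$ supplies a last cycle that ends exactly at $v$.

*Closing the orbit.* Start from $(0,-v,-\alpha)$ with $v$ small. Move $n$ monotonically to $\alpha$ over a fixed time, along a smooth profile with $|n'|\le\Lambda$ that is constant near its ends. During this transfer, (30) gives $|\mathcal H'|\le C\mathcal H$. Thus $\mathcal H\asymp v^2$, and all crossings are transversal.

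Hold $n=\alpha$ until the next upward crossing. Its speed is positive and $O(v)$. Now steer this speed to $v$. The state has become $(0,v,\alpha)$, the negative of the initial state. Odd continuation gives an antiperiodic solution $(x,n)$ with smooth $n$ and

$$|x|+|x'|=O(v),\qquad |n|\le\alpha+O(v),\qquad |n'|\le\Lambda .$$

*Return to the original system.* Put $e_{2i}(t)=\beta_ix(a_it)/(ma_i^2)$. Let $e_{1i}$ be the antiperiodic solution of $\dot e_{1i}=-k_1e_{1i}+e_{2i}$, and define

$$N_i(t)=\beta_in(a_it)+m\big[(a_ik_2+k_1k_2+k_1^2)e_{2i}-k_1^3e_{1i}\big].$$

Then (4) holds. For small $v$, we have $|N_i|\le\zeta$ and $|\dot N_i|\le L$. Since $N_i$ is $C^1$ and antiperiodic, the disturbance

$$F_i(t)=\hat f_{di}-m\ddot e_{1i}(0)-\int_0^tN_i(s)\,ds$$

is $C^2$ and periodic. Its constant term makes (2) hold at $t=0$ with $\boldsymbol\mu(0)=0$. Equation (4) then makes (2) hold at all times. The error is periodic, nonzero and of size $O(v)$. ∎

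### F. General friction and unequal gains

**Corollary 1.**

1. If $k_{s\min}$ is large enough and all $\beta_i\ge\zeta+4L/\underline a$, then exponential convergence holds without a bound on $k_{s\max}/k_{s\min}$. This covers (1) once $\underline a\ge4k_2$.
2. Suppose that $\boldsymbol F_f$ is only $C^2$, and fix $r_0>0$. Then part 1 and Theorem 1(a) hold for $\|\boldsymbol z(0)\|\le r_0$ and $\beta_i\le r_0$, with $k_0$ depending on $r_0$. Here $\ell$ bounds the Jacobian on a ball independent of $K_s$.

*Proof.* Part 1 is contained in Lemma 1.

For part 2 and $\kappa\ge1$, we have $E(0)\le C_0\kappa$, where $C_0$ depends only on $r_0,m,k_1,k_2$. By (11), the inequality $E\le2C_0\kappa$ confines $\dot{\boldsymbol p}$ to a ball independent of $K_s$. Enlarge this ball to contain the range of $\dot{\boldsymbol p}_d$. The bound (6) holds there, so (10) keeps $E\le C_0\kappa$ for large $\underline a$. Thus (6) holds at all times, and the proofs above apply unchanged. ∎

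## V. Comparison of Gain Conditions

Without friction, the second inequality in (8) reads

$$k_{si}+1\ge mk_1+mL\,\frac{2\beta_i^2+2\beta_i\zeta-\zeta^2}{2(\beta_i-\zeta)(\beta_i+\zeta)^2}.$$

Friction adds $C_*\ell$ to the right side. In either case, (7) shows that the least signum gain allowed by (8) is

$$\beta_i^*=\zeta+\frac{3mL}{8k_{si}}+O(k_{si}^{-2}).$$

The margin $L/k_2$ in (1) does not decrease with $K_s$. Even if $k_2$ were replaced there by the whole damping coefficient $a_i$, the margin would be asymptotically $8/3$ times as large as needed. The restrictions $k_1>1/2$ and $k_2>1$, which arise in the proof in [1], are also removed.

These results are analytical. The constants $k_0$ and $C_*$ have not been evaluated, so Theorem 1(a) does not certify the particular gains used in the experiments of [1].

## VI. Conclusions

This paper gives a gain condition under which the DNN-based adaptive RISE controller tracks globally, and exponentially when the condition is strict. The result assumes large, comparable linear gains and globally Lipschitz friction, and it holds semi-globally for general smooth friction. Without friction, the condition is exact in terms of the bounds $\zeta$ and $L$. Future work includes deciding whether the same condition is sufficient at moderate linear gains, finding the best friction allowance, and including the attitude dynamics.
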